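# Identification of the followers from their total supply in a stochastic Stackelberg–Nash–Cournot market

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the followers' total supply, given as a function of the leader's supply in finitely many demand scenarios, determines what each follower produces. Costs are unknown convex functions. The demand curves are known and satisfy the usual condition on marginal revenue, and no two have the same slope at the same price. For $N$ followers we prove that individual outputs are determined, up to relabelling, in all but at most $N-1$ scenarios. This holds if the true marginal cost curves are in general position, and also if demand is analytic and costs are known to be piecewise analytic. In the first case, at most $N$ scenarios fail when the number of followers is unknown. The bound $N-1$ is sharp: any $N-1$ such demand curves with positive intercepts can all fail. Without either proviso, the bound is false for $N=3$.

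*Keywords:* Stackelberg–Nash–Cournot equilibrium; Identification; Geometric tomography

*Mathematics Subject Classifications:* 91A65; 91B54; 44A12

## 1. Introduction

A leader commits to a supply $x$ of a homogeneous good. A demand scenario $t$ is then realized, and $N$ followers settle in a Nash–Cournot equilibrium with total supply $Q(x,t)$. The followers enter the leader's expected profit only through $Q$, and $Q$ is all that the market price directly reveals about them.

Sherali *et al.* [15] analysed this market with one scenario, and De Wolf and Smeers [6] with finitely many. Xu [17] allowed a continuum of scenarios, studied the dependence of $Q$ on $x$ and $t$, and approximated the leader's profit from $L$ of the curves $Q(\cdot,t)$ with error $O(1/L)$. DeMiguel and Xu [5] treated several leaders. All these works start from the costs and derive $Q$.

In this article, we go in the opposite direction. How many of the curves $Q(\cdot,t)$ are needed to split the total into the outputs of the individual followers?

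One might expect that no number is enough. Bergstrom and Varian [1] observed that, with constant marginal costs and all firms active, total Cournot output depends on those costs only through their sum. Identification from industry data, developed by Bresnahan [2] and Lau [11] and revisited in [13], concerns a conduct parameter and one aggregate marginal cost. The nonparametric analyses of individual firms in [3,4] use firm-level outputs.

We show that the answer is $N$, for known demand curves no two of which have the same slope at the same price. If the true marginal cost curves are in general position, then individual outputs are determined, among all industries of $N$ firms with convex costs, in all but at most $N-1$ scenarios. General position can be dropped if demand is analytic and all costs under consideration are piecewise analytic. Conversely, for any $N-1$ such scenarios with positive intercepts, there is a quadratic industry in general position whose outputs are determined in none of them.

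Our approach is to view $Q$ as the sum of the abscissae at which a line meets the marginal cost curves. This is a problem of tomography. When data are available on an open set of lines, such problems are addressed by Radon support theorems [16] and, for holomorphic curves, by Henkin and Michel [9]. Finitely many scenarios give only finitely many one-parameter families of lines. Finitely many parallel families do not determine general sets [12], although four well-chosen ones determine convex bodies [8]. The closest earlier result is that of Rényi [14]: $k$ point masses in the plane are determined by $k+1$ projections. We borrow its count of supporting lines. The new difficulties are that the unknowns are curves, that several of them may become uncertain at the same point, and that the lines of one scenario need not be parallel.

Section 2 states the problem. Section 3 gives the geometric reformulation and two continuation lemmas. Section 4 proves the identification theorem and applies it to the leader's problem. Section 5 shows that the theorem is sharp.

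## 2. Mathematical formulation

**Demand.** Let $\mathcal T$ be a set of scenarios and $p(Z,t)$ the price in scenario $t$ when total supply is $Z\ge0$. Primes on $p$ denote derivatives in $Z$.

*Assumption 2.1* Each $p(\cdot,t)$ is twice continuously differentiable, with $p'<0$ and $p'+Zp''\le0$.

This is Assumption 2.3 of [17]. It implies
$$p'(Z,t)+qp''(Z,t)<0\quad\text{for }0\le q<Z. \tag{1}$$
It also implies $p(Z,t)\to-\infty$ as $Z\to\infty$, since $Zp'$ is negative and nonincreasing for $Z>0$.

*Assumption 2.2* If $t\ne \hat t$, then $(p(Z,t),p'(Z,t))\ne(p(\hat Z,\hat t),p'(\hat Z,\hat t))$ for all $Z,\hat Z\ge0$.

This holds for the parallel shocks $p(Z)+t$ of [17, Section 5] when $p'$ is strictly monotone. It also holds for affine demand curves with distinct slopes. Some such condition is necessary: if $p=t-Z$ and the marginal costs are $\gamma_iq$, then $Q$ depends only on $\sum_i(1+\gamma_i)^{-1}$.

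**Followers.** An *industry* is a finite list of costs $c_1,\dots,c_N$. Each is convex, continuous and nondecreasing on $[0,\infty)$ or on a capacity interval $[0,k_i]$, and is $+\infty$ elsewhere. We allow $k_i=0$, so that two industries can be padded to the same length. Given $x\ge0$ and $t$, follower $i$ maximizes
$$q_i\,p\Big(x+q_i+\sum_{k\ne i}q_k,\;t\Big)-c_i(q_i).$$
The followers' equilibrium exists and is unique (Proposition 3.2). We write $Q(x,t)$ for its total. Its *ranked outputs* are its components in decreasing order.

**The identification problem.** Fix a true industry with $N\ge1$ followers.

*Definition 2.3* A *twin* is an industry whose total supply equals $Q(x,t)$ for all $x\ge0$ and $t\in\mathcal T$. A scenario is *ambiguous* for a class of twins if, in that scenario and for some $x\ge0$, a member of the class has ranked outputs different from the true ones.

Objects belonging to a twin carry a tilde. Let $\Gamma_i=\{(q,y):y\in\partial c_i(q)\}$ be the marginal cost curve of follower $i$. It includes a downward half-line of the axis $q=0$. Let $\Gamma_i^+$ be the closure of $\Gamma_i\cap\{q>0\}$.

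*Definition 2.4* An industry is in *general position* if no point lies on three of the $\Gamma_i^+$ and no point with $q=0$ lies on two. It is *piecewise analytic* if the domain of each cost is a locally finite union of closed intervals, on each of which the cost agrees with a function analytic near that interval.

For differentiable costs without capacities, general position means that the $c_i'(0)$ are distinct and no three marginal costs agree at the same output. Two curves may cross, touch or overlap. Piecewise analytic industries include all piecewise polynomial ones, and may contain identical firms.

## 3. A geometric approach for the followers' equilibrium

Assumptions 2.1 and 2.2 are in force from now on.

### 3.1 *Reformulation by lines and curves*

A *line* is a pair $\ell=(a,s)$ with $s>0$, identified with $\{(q,y):y=a-sq\}$. It meets $\Gamma_i$ at exactly one point, whose abscissa is
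$$r_i(\ell)=\arg\max_q\{aq-\tfrac12sq^2-c_i(q)\}.$$
The function $r_i$ is continuous and vanishes for $a\le0$.

Let $u_1(\ell)\ge u_2(\ell)\ge\cdots$ be the numbers $r_i(\ell)$ in decreasing order, and let $U=\sum_iu_i$. Let $m_i(\ell)$ be the point of $\ell$ with abscissa $u_i(\ell)$, and let $M_i$ be the set of all such points. Points of the plane are ordered componentwise.

**LEMMA 3.1** *For a point $X=(q,y)$, the sign of $u_i(\ell)-q$ is the same for all lines through $X$. The set $M_i$ is totally ordered and meets each line $\ell$ only at $m_i(\ell)$. If $X\in M_i$ lies on or above $\ell$, then $m_i(\ell)\le X$.*

*Proof* The lines through $X$ form a connected family. On this family, $r_k(\ell)=q$ if and only if $X\in\Gamma_k$, a condition independent of $\ell$. By continuity each $r_k-q$ has constant sign there, and hence so does $u_i-q$. In particular $M_i\cap\ell=\{m_i(\ell)\}$.

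Two incomparable points lie on a common line, so $M_i$ is totally ordered. The last claim holds because $y+sq$ increases strictly along $M_i$. ■

Thus $a\mapsto m_i(a,1)$ is an increasing homeomorphism from $\mathbb R$ onto $M_i$. Put
$$\ell_t(Z)=(p(Z,t),-p'(Z,t)).$$

**PROPOSITION 3.2** *For each $t$ there is $Z_t^0\ge0$ such that $Z\mapsto Z-U(\ell_t(Z))$ is negative on $[0,Z_t^0)$ and is an increasing homeomorphism from $[Z_t^0,\infty)$ onto $[0,\infty)$. The points $m_i(\ell_t(Z))$ are nonincreasing for $Z\ge Z_t^0$. For $x\ge0$, the unique followers' equilibrium is $q_i=r_i(\ell_t(Z))$, where $Z-U(\ell_t(Z))=x$.*

*Proof* By (1), each follower's problem is concave. Its optimality condition is $p(Z,t)+q_ip'(Z,t)\in\partial c_i(q_i)$, where $Z$ is total supply. This says that $q_i=r_i(\ell_t(Z))$.

Suppose $Z\ge U(\ell_t(Z))$ and $\hat Z>Z$. By (1), $m_i(\ell_t(Z))$ lies above $\ell_t(\hat Z)$, so $m_i(\ell_t(\hat Z))\le m_i(\ell_t(Z))$. Hence $Z-U(\ell_t(Z))$ increases strictly once it is nonnegative. It is continuous, is nonpositive at $0$, and equals $Z$ for large $Z$. The claims follow. ■

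We call $\ell_t(Z)$, $Z\ge Z_t^0$, the *observed lines* of scenario $t$. An industry is a twin exactly when $\tilde U=U$ on all observed lines. Write $d_i=u_i-\tilde u_i$. Then $d_i(\ell)=0$ if and only if $m_i(\ell)\in\tilde M_i$.

### 3.2 *Continuation with two scenarios*

The next two lemmas concern the following situation.

**(C)** We are given a point $P=(q_0,y_0)$ and a nonempty finite index set $J$. For $i\in J$, the curves $M_i$ and $\tilde M_i$ pass through $P$ and coincide up to $P$. There are distinct scenarios $l=1,\dots,n$ and numbers $Z_l>q_0$ such that $P\in\ell_l(Z_l)$ and
$$\sum_{i\in J}d_i(\ell_l(Z))=0\quad\text{for all $Z$ near }Z_l. \tag{2}$$

The slopes $-s_l$ of the lines $\ell_l(Z_l)$ are distinct by Assumption 2.2. By (1) and the implicit function theorem, each $X$ near $P$ lies on $\ell_l(Z)$ for a unique $Z=\zeta_l(X)$ near $Z_l$, and $\zeta_l$ is $C^1$. In the coordinates $(Z,q)$, the area element is
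$$dX=|p'(Z,l)+qp''(Z,l)|\,dZ\,dq. \tag{3}$$

**LEMMA 3.3** *Suppose (C) holds with $n=2$, and either $|J|\le2$ or the true industry is in general position. Then $M_i$ and $\tilde M_i$ coincide near $P$ for every $i\in J$.*

*Proof* Let $j=\min J$ and $J'=J\setminus\{j\}$. We first show that the $d_i$, $i\in J'$, have a common weak sign on each line in (2).

This is trivial if $|J|\le2$, which is the case under general position when $q_0>0$. Suppose instead that $q_0=0$. At most $j-1$ true followers have positive output on $\ell_l(Z_l)$. Any other follower with positive output on arbitrarily close lines has $P\in\Gamma_k^+$, and there is at most one such follower. So on nearby lines $u_i=0$ and $d_i\le0$ for all $i>j$.

Put $v=\min(u_j,\tilde u_j)$. On the lines in (2) we now have
$$|d_j|=\sum_{i\in J'}|d_i|,\qquad \max(u_i,\tilde u_i)\le v\quad(i\in J'). \tag{4}$$
Indeed, if $d_j\ge0$, then $u_i\le\tilde u_i\le\tilde u_j=v$. The other case is symmetric.

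Let $E_i$ be the set of points $(q,y)$ such that $q$ lies strictly between $u_i$ and $\tilde u_i$ on the lines through that point. It is open, and it is well defined by Lemma 3.1. Set
$$g=\mathbf 1_{E_j}-\sum_{i\in J'}\mathbf 1_{E_i}.$$
By (4), along each line in (2),
$$\int g\,dq=0,\qquad g\cdot(q-v)\ge0. \tag{5}$$

The proof of Lemma 3.1 shows that $v$ also defines a totally ordered curve through $P$. Parametrize it as $\sigma(\tau)$, where $\tau=q+y-q_0-y_0$. Then $\sigma$ is $1$-Lipschitz.

For $X$ in a small disc $\Omega$ centred at $P$, let $\ell_l(\zeta_l(X))$ have slope $-s_l(X)$ and meet this curve at $\sigma(\tau_l(X))$. Thus
$$X=\sigma(\tau_l)+\xi_l\,(1,-s_l),\qquad l=1,2,$$
where $\xi_l=q-v(\ell_l(\zeta_l(X)))$. By (1), $\tau_l$ is a continuous, strictly decreasing function of $\zeta_l$, and it vanishes when $\zeta_l=Z_l$. By (C), $g=0$ wherever $\tau_1\le0$ or $\tau_2\le0$.

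Number the scenarios so that $s_2-s_1$ is bounded below on $\Omega$ by a positive constant. The linear forms $y+s_2q$ and $y+s_1q$ take the values $(s_2-s_1)\xi_1$ and $(s_2-s_1)\xi_2$ on $\sigma(\tau_2)-\sigma(\tau_1)$. Therefore
$$\operatorname{sign}\xi_l=\operatorname{sign}(\tau_2-\tau_1),\qquad|\xi_l|\le C|\tau_2-\tau_1|. \tag{6}$$
Here and below, the constants do not increase when $\Omega$ shrinks.

Define
$$w_l=\frac{p'+vp''}{p'+qp''},$$
where $p'$, $p''$ and $v$ are evaluated at $Z=\zeta_l(X)$ in scenario $l$. Then $|w_l-1|\le C|\xi_l|$. Choose $\tau_0>0$ so small that, on the lines with $0\le\tau_l\le\tau_0$, the support of $g$ lies in $\Omega$. The numerator of $w_l$ depends only on $Z$, so (3) and (5) give
$$\int_{\Omega\cap\{\tau_l\le\tau\}}g\,w_l\,dX=0\qquad(0\le\tau\le\tau_0). \tag{7}$$

Let $\tau_-=\min(\tau_1,\tau_2)$ and $\tau_+=\max(\tau_1,\tau_2)$. All remaining integrals in $X$ are restricted to $\Omega$. By (5) and (6),
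$$W(\tau):=\int g\,(\mathbf 1_{\tau_1\le\tau}-\mathbf 1_{\tau_2\le\tau})\,dX=\int_{\tau_-\le\tau<\tau_+}|g|\,dX.$$
Subtract the identities (7), and then split according to whether $\tau_+\le\tau$. This gives
$$W(\tau)\le C\int_{\tau_-\le\tau}|g|(\tau_+-\tau_-)\,dX\le C\int_0^\tau W+C\sup_\Omega(\tau_+-\tau_-)\,W(\tau).$$
If $\Omega$ was chosen small enough, the last term is at most $W(\tau)/2$. Gronwall's inequality then gives $W=0$ on $[0,\tau_0]$. Consequently $|g|(\tau_+-\tau_-)=0$ almost everywhere near $P$.

This function is positive on the open set $E_j\cap\Omega$, so $E_j$ misses a neighbourhood of $P$. By (4), all $d_i$ with $i\in J$ vanish on $\ell_1(Z)$ for $Z$ near $Z_1$. These lines sweep out a neighbourhood of $P$. ■

For affine demand we have $w_l=1$, and the argument reduces to the additive test functions of two-direction tomography [7].

### 3.3 *Continuation for piecewise analytic costs*

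**LEMMA 3.4** *Suppose (C) holds with $n=|J|$, both industries are piecewise analytic, and each $p(\cdot,l)$ is analytic on $(0,\infty)$. Then $M_i$ and $\tilde M_i$ coincide near $P$ for every $i\in J$.*

*Proof* Write $X=P+\rho(\theta,1-\theta)$. For $\rho>0$ and $i\in J$, the two curves are $\theta=\theta_i(\rho)$ and $\theta=\tilde\theta_i(\rho)$, with values in $[0,1]$.

These functions extend analytically to $\rho=0$. Indeed, for small $\rho\ge0$, each $r_k(q_0+y_0+\rho,1)$ is either constant or obtained by inverting $q+c_k'(q)$, whose derivative is at least $1$. The order of finitely many analytic germs is constant for small $\rho>0$.

Let
$$f=\sum_{i\in J}(\mathbf 1_{\theta<\theta_i}-\mathbf 1_{\theta<\tilde\theta_i})$$
for $\rho>0$, and let $f=0$ otherwise. By Lemma 3.1, $\int_\ell f\,dq=\sum_{i\in J}d_i(\ell)$ for every line $\ell$. For complex $z\notin[0,1]$, put
$$A=\prod_{i\in J}(z-\theta_i),\qquad\tilde A=\prod_{i\in J}(z-\tilde\theta_i),\qquad h(\rho,z)=\int_0^1\frac{f\,d\theta}{z-\theta}=\log\frac{\tilde A}{A}.$$

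Suppose the conclusion fails. Then $\tilde A-A=\rho^\alpha(B(z)+O(\rho))$, where $\alpha\ge0$ is an integer and $B\ne0$ is a polynomial of degree less than $n$. Hence $\rho^{-\alpha}h$ converges, locally uniformly off $[0,1]$, to
$$h_0(z)=\int_0^1\frac{f_0(\theta)\,d\theta}{z-\theta}\quad\text{if }\alpha=0,\qquad h_0=\frac B{A_0}\quad\text{if }\alpha\ge1.$$
Here $f_0$ and $A_0$ are formed from the values $\theta_i(0)$ and $\tilde\theta_i(0)$.

The functions $\zeta_l$ and $w_l=-1/(p'(\zeta_l,l)+qp''(\zeta_l,l))$ are analytic near $P$. Implicit differentiation gives $Z_l-\zeta_l=\rho\,\eta_l(\rho,\theta)$, where $\eta_l$ is analytic and
$$\eta_l(0,\theta)=w_l(P)\,e_l(\theta),\qquad e_l(\theta)=1-\theta+s_l\theta .$$
Choose a contour around $[0,1]$ and $\rho_0>0$ such that, for $0\le\rho\le\rho_0$, both $w_l$ and $\eta_l$ are holomorphic in $\theta$ on and inside the contour, with $\operatorname{Re}\eta_l$ bounded below by a positive constant.

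By (2) and (3), for some $\delta>0$, the function $f w_l e^{-R(Z_l-\zeta_l)}$ integrates to zero over $\{0\le Z_l-\zeta_l\le\delta\}$ for every $R$. Cauchy's formula therefore yields
$$\int_0^{\rho_0}\rho\oint h(\rho,z)\,w_l\,e^{-R\rho\eta_l(\rho,z)}\,dz\,d\rho=O(e^{-R\delta})\qquad(R\to\infty).$$
Multiply by $R^{\alpha+2}$ and take $R\rho$ as the variable of integration. Dominated convergence gives
$$\oint h_0(z)\,e_l(z)^{-\alpha-2}\,dz=0,\qquad l=1,\dots,n. \tag{8}$$

We finish with a standard argument on Chebyshev systems [10]. For $\beta>0$, a nontrivial combination of $k$ of the functions $e_l^{-\beta}$ has at most $k-1$ zeros in $[0,1]$, counted with multiplicity. This follows by induction from Rolle's theorem and the identity
$$(e_1^\beta e_l^{-\beta})'=\beta(s_1-s_l)\,e_1^{\beta-1}e_l^{-\beta-1}.$$
Let $V$ be the span of the $n$ functions $e_l^{-\alpha-2}$.

If $\alpha=0$, then $f_0$ is a nonzero, compactly supported, integer-valued step function of total variation at most $2n$. So it has $k\le n-1$ sign changes. A nontrivial combination $\psi$ of $k+1$ generators of $V$ can be made to vanish at $k$ points separating these signs. Its zeros there are simple and it has no others. Thus $\int f_0\psi\ne0$, contrary to (8).

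If $\alpha\ge1$, then $\oint\psi B/A_0$ depends only on the Hermite data of $\psi$ at the $n$ roots of $A_0$. By the zero count, these data can be prescribed arbitrarily within $V$. So (8) gives $\oint z^kB/A_0=0$ for all $k\ge0$. Since $B/A_0$ vanishes at infinity, $B=0$, a contradiction. ■

## 4. Identification of the followers

**THEOREM 4.1** *Suppose Assumptions 2.1 and 2.2 hold and the true industry has $N$ followers.*

(i) *If it is in general position, or if $N\le2$, then at most $N-1$ scenarios are ambiguous for the class of all twins with at most $N$ followers.*

(ii) *If it is piecewise analytic and each $p(\cdot,t)$ is analytic on $(0,\infty)$, then at most $N-1$ scenarios are ambiguous for the class of all piecewise analytic twins with at most $N$ followers.*

(iii) *If it is in general position, then at most $N$ scenarios are ambiguous for the class of all twins.*

Note that one exceptional set serves for the whole class.

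*Proof*

*Parts (i) and (ii).* Pad every twin to length $N$.

*Step 1: supporting lines.* Let $\mathcal F$ be any subfamily of the class. Consider the indices $i$ for which $M_i\ne\tilde M_i$ for some member of $\mathcal F$. For each of them, let $P_i$ be the infimum in $M_i$ of $\bigcup_{\mathcal F}(M_i\setminus\tilde M_i)$. This union is open in $M_i$ and bounded below by the origin. So every $\tilde M_i$ coincides with $M_i$ up to and including $P_i$. By Lemma 3.1,
$$d_i(\ell)=0\ \text{ for every member of $\mathcal F$ whenever $P_i$ lies on or above }\ell. \tag{9}$$

Let $t$ be ambiguous for $\mathcal F$. Let $Z_t$ be the supremum of those $Z\ge Z_t^0$ at which some member has some $d_i(\ell_t(Z))\ne0$. By continuity, and since $p\to-\infty$, we have $Z_t^0<Z_t<\infty$. Put $\lambda_t=\ell_t(Z_t)$.

As $Z$ runs over $[Z_t,\infty)$, the point $m_i(\ell_t(Z))$ covers all of $M_i$ up to $m_i(\lambda_t)$, and it stays on every $\tilde M_i$. Hence all the $P_i$ lie on or above $\lambda_t$. Define
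$$I_t=\{i:P_i\in\lambda_t\}.$$
By (9), $d_i(\ell_t(Z))=0$ for $i\notin I_t$ and $Z$ near $Z_t$. Since $\sum_id_i=0$ on observed lines, the definition of $Z_t$ forces $|I_t|\ge2$. For $i\in I_t$, the abscissa of $P_i$ is at most
$$U(\lambda_t)\le Z_t^0<Z_t. \tag{10}$$

*Step 2: counting.* Call $t$ an *edge scenario* if $\lambda_t$ contains two distinct points $P_i$. Otherwise call it a *vertex scenario* at the single point it contains. Let $J_P=\{i:P_i=P\}$, and consider the following property.

**(V)** At each of the points $P$ there are at most $|J_P|-1$ vertex scenarios.

We claim that (V) implies
$$\#\{t\text{ ambiguous}: I_t\subset J\}\le|J|-1\quad\text{for every nonempty index set }J. \tag{11}$$
If the left side is nonzero, we may replace $J$ by the union of the sets $I_t$ concerned. Then $J$ is a union of sets $J_P$, say $k$ of them. The lower convex hull of the $k$ corresponding points has at most $k-1$ edges. Distinct scenarios have distinct lines by Assumption 2.2, so there are at most $k-1$ edge scenarios. By (V) there are at most $|J|-k$ vertex scenarios. This proves (11).

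*Step 3: one twin.* Suppose $\mathcal F$ has one member. By Step 1 and (10), any finite set of vertex scenarios at $P$ satisfies (C) with $J=J_P$. By the definition of $P$, the curves with indices in $J_P$ do not coincide near $P$.

In Part (i), Lemma 3.3 therefore allows at most one vertex scenario at $P$, and if there is one then $|J_P|\ge2$. In Part (ii), Lemma 3.4 allows at most $|J_P|-1$. Thus (V) and (11) hold for each single twin.

*Step 4: the whole class.* Now let $\mathcal F$ be the whole class, and let $S$ be a finite set of vertex scenarios at $P$. Choose $\delta>0$ so that, for each $t\in S$, we have $Z_t-\delta>Z_t^0$ and every $P_i$ with $i\notin J_P$ lies strictly above $\ell_t(Z)$ for $Z\in[Z_t-\delta,Z_t]$.

Fix $j\in J_P$. By (1) and (10), the points $m_j(\ell_t(Z_t-\delta))$, $t\in S$, all lie beyond $P$ on $M_j$. Hence, for some twin, a point of $M_j\setminus\tilde M_j$ precedes all of them.

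Apply Step 1 to this twin alone. Every $t\in S$ is ambiguous for it, and the corresponding supremum lies in $[Z_t-\delta,Z_t]$. Its points of first disagreement are no smaller than the $P_i$. So its contact sets for $t\in S$ are contained in $J_P$, and Step 3 gives $|S|\le|J_P|-1$.

Thus (V) holds for the whole class. Taking $J=\{1,\dots,N\}$ in (11) completes the proof.

*Part (iii).* Pad the industries with followers of capacity zero, and run the same argument with the indices $1,\dots,N+1$.

For $i>N$ we have $d_i=-\tilde u_i\le0$, and all these terms vanish whenever $d_{N+1}$ does. So higher indices create no further disagreement, and their terms cannot cancel $d_{N+1}$. Step 1 therefore remains valid. In Step 3, if $N+1\in J_P$, add all higher indices of the twin to $J$ before applying Lemma 3.3. Condition (C) still holds, and padding preserves general position. Steps 2 and 4 are unchanged, and (11) gives the bound $N$. ■

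The theorem lets the leader extrapolate to demand curves that were never observed.

**COROLLARY 4.2** *In the setting of Theorem 4.1 (i) or (ii), let $|\mathcal T|=N$. Let $b_i$ be the minimum over $\mathcal T$ of the true $i$th ranked output at $x=0$. Consider any further demand curve satisfying Assumption 2.1 under which the true $i$th ranked output at $x=0$ is less than $b_i$ for every $i$. Under this demand curve, every twin in the class has the true ranked outputs for all $x\ge0$.*

*Proof* Some scenario is not ambiguous. So $M_i$ and $\tilde M_i$ coincide up to a point of abscissa at least $b_i$. Outputs are nonincreasing in $x$, so $\tilde u_i=u_i$ on every equilibrium line of the new demand curve. Now apply Proposition 3.2. ■

In particular, $N$ of the curves $Q(\cdot,t)$ determine the leader's expected revenue exactly, for every distribution supported on demand curves within these bounds.

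**COROLLARY 4.3** *Let $\mathcal T=[0,T]$ with $T>0$, and let $p$ and $p'$ be continuous in $t$. In each case of Theorem 4.1, no scenario is ambiguous.*

*Proof* If $t$ is ambiguous, then $d_i(\ell_t(Z))\ne0$ and $Z>U(\ell_t(Z))$ for some twin, some $i$ and some $Z$. Both conditions persist for nearby $t$. The ambiguous set is thus open in $[0,T]$ and finite, so it is empty. ■

This applies to $p(Z)+t$ with strictly monotone $p'$, however small the range of the shock.

## 5. Sharpness of the identification theorem

### 5.1 *Fewer than $N$ scenarios*

**THEOREM 5.1** *Let $N\ge2$, and let $\mathcal T$ be any $N-1$ scenarios satisfying Assumptions 2.1 and 2.2, with $p(0,t)>0$. For all small $\epsilon>0$, the industry*
$$c_i'(q)=q+i\epsilon,\qquad i=1,\dots,N,$$
*which is in general position, has a twin with $N$ twice continuously differentiable costs for which every scenario is ambiguous.*

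*Proof* We perturb follower $N$ and let follower $l$ repair the total in scenario $l$. We shall construct clocks with respect to which each repair depends only on earlier ones.

First consider a single follower with marginal cost $q$. Let $b_l>0$ be its equilibrium output in scenario $l$ at $x=0$. By (1), its output on $\ell_l(Z)$ has negative derivative for $Z>b_l$, as long as it is positive. So each $q\in(0,b_l)$ is attained on exactly one such line $(a,s)$. Put $\kappa_l(q)=1/(1+s)$.

By Assumption 2.2, the continuous functions $\kappa_l$ never agree. Number the scenarios so that $\kappa_l>\kappa_k$ for $l<k$ wherever both are defined. With $N$ copies of this follower, each supplies some $e_l\in(0,b_l)$ at $x=0$.

Fix $0<q_*<\min_le_l$ and a nonzero smooth function $\phi$ supported in $[2q_*/3,q_*]$. Fix cut-off functions $\chi_l\in C_c^\infty(0,b_l)$ equal to $1$ near $[q_*/3,e_l]$. There are smooth, compactly supported functions $\varphi_1,\dots,\varphi_N$ and a number $\eta>0$ such that
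$$\varphi_i+(l-i)\kappa_l\le\varphi_l-2\eta\quad\text{on }\operatorname{supp}\chi_l,\qquad i\ne l. \tag{12}$$
To see this, fix $q$. Take a strictly concave function on $\mathbb R$ whose derivative at $l$ is $\kappa_l(q)$ whenever $q\in\operatorname{supp}\chi_l$. Its values at $1,\dots,N$ satisfy (12) near $q$ for some $\eta>0$. The inequalities are linear in the $\varphi_i$, so a partition of unity completes the construction.

Define the clock of follower $i$ by $\tau_i(q)=q+\epsilon\varphi_i(q)$. Fix compact intervals $K_l\subset(b_l,\infty)$ on which the single follower's output is positive and covers a neighbourhood of $\operatorname{supp}\chi_l$. Suppose $Z\in K_l$ and $r_l(\ell_l(Z))=q\in\operatorname{supp}\chi_l$. On the same line,
$$r_i=q+(l-i)\epsilon(\kappa_l(q)+o(1))$$
uniformly as $\epsilon\to0$. For small $\epsilon$, (12) therefore gives
$$\tau_i(r_i)<\tau_l(r_l)-\eta\epsilon,\qquad i\ne l. \tag{13}$$
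Fix such an $\epsilon$. Take it small enough that the true outputs at $x=0$ in scenario $l$ exceed $q_*$ and lie in the interior of the interval about $[q_*/3,e_l]$ on which $\chi_l=1$.

Let $g=(g_1,\dots,g_N)$ be small in $C^1$ and supported in $(0,\infty)$. Let $\tilde r_i$ correspond to the marginal cost $c_i'+g_i$. For $Z\in K_l$, take the point of $\ell_l(Z)$ with abscissa
$$U(\ell_l(Z))-\sum_{i\ne l}\tilde r_i(\ell_l(Z)).$$
When $g=0$, these points give a regular $C^1$ parametrization of part of the graph of $c_l'$. For small $g$ they therefore trace the graph of a function $c_l'+G_l$ over a neighbourhood of $\operatorname{supp}\chi_l$. Moreover, $G_l\to0$ in $C^1$ as $g\to0$ in $C^1$. Set
$$\Phi g=(\chi_1G_1,\dots,\chi_{N-1}G_{N-1},g_N).$$
By (13) and compactness, if two sufficiently small arguments agree up to clock time $\tau$, then the first $N-1$ components of their images agree up to time $\tau+\eta\epsilon$.

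Iterate $\Phi$ from $(0,\dots,0,\delta\phi)$. Since $\Phi0=0$, all iterates vanish up to time $q_*/2$. The $k$th and $(k+1)$st iterates agree up to time $q_*/2+k\eta\epsilon$. Their supports lie in a fixed compact set, so a fixed point $g$ is reached after a number of steps independent of $\delta$. For small $\delta>0$, all these iterates are as small as required. In particular, the functions $c_i'+g_i$ are positive, increasing, and ordered as before.

Consider an observed line of scenario $l$. If $r_l\le q_*/3$, all outputs lie where $g=0$, so $\tilde U=U$. Otherwise $Z\in K_l$ and $\chi_l=1$ near $r_l$, so $g_l=G_l$ there, which again says that $\tilde U=U$. We have constructed a twin. In every scenario the smallest output passes through the support of $\phi$, so every scenario is ambiguous. ■

The bound in Theorem 4.1 (ii) is also attained. Take $N-1$ affine demand curves with positive intercepts and distinct slopes $-s_l$, and take marginal costs $\gamma_iq$ with $0<\gamma_1<\dots<\gamma_N$. The totals depend only on the $N-1$ numbers $\sum_i(s_l+\gamma_i)^{-1}$. By invariance of domain, two different vectors $\gamma$ give the same numbers.

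### 5.2 *Three curves through one point*

**THEOREM 5.2** *There are three affine demand curves with distinct slopes, an industry of three followers with quadratic costs and $c_i'(0)=0$, and a twin of three followers with Lipschitz marginal costs, for which all three scenarios are ambiguous.*

*Proof* For small $h,\delta>0$ and $i,l\in\{1,2,3\}$, put
$$s_i=e^{2hi},\qquad c_i'(q)=s_iq,\qquad p(Z,l)=\delta\sqrt{s_l}-s_lZ.$$
Describe the twin by $\tilde r_i(\sigma,s_i)=\sigma/(2s_i)+g_i(\sigma)$ for $\sigma\ge0$. If $g_i(0)=0$ and $g_i$ has a small Lipschitz constant, this defines an increasing Lipschitz marginal cost. Let
$$k_{li}=\frac{2s_i}{s_l+s_i}=\frac{\sqrt{s_i/s_l}}{\cosh((i-l)h)},$$
and let $\sigma_{li}(a)$ solve $\sigma+k_{li}(s_l-s_i)g_i(\sigma)=k_{li}a$. Direct substitution gives
$$\tilde r_i(a,s_l)-r_i(a,s_l)=k_{li}\,g_i(\sigma_{li}(a)).$$
So we obtain a twin if
$$g_l(a)=-\sum_{i\ne l}k_{li}\,g_i(\sigma_{li}(a)),\qquad0\le a\le\delta\sqrt{s_l}. \tag{14}$$

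We first solve the linearized system, in which $\sigma_{li}(a)$ is replaced by $k_{li}a$. The ratio $\varrho=\log\cosh2h/\log\cosh h$ is less than $4$ and tends to $4$ as $h\to0$. Hence there are arbitrarily small $h$ for which $\varrho=4-1/n$ with $n$ a positive integer. For such $h$, let $\vartheta\in(0,1)$ solve $2\vartheta^2+\vartheta^\varrho=1$, and put
$$\mu=\frac{-\log\vartheta+n\pi\sqrt{-1}}{\log\cosh h},\qquad\alpha=\operatorname{Re}\mu,\qquad\beta=2\alpha-5.$$
The numbers $\omega_j=(\cosh jh)^{-\mu}$ satisfy $\omega_1^2=\vartheta^2$ and $\omega_2=-\vartheta^\varrho$. Thus $1+\omega_2=2\omega_1^2$, and $\nu=(1,-2\omega_1,1)$ is a null vector of the matrix $(\cosh((i-l)h)^{-\mu})_{l,i}$. It follows that
$$g_i^0(\sigma)=\operatorname{Re}\big(\nu_i\,s_i^{-\mu/2}\sigma^{\mu-1}\big)$$
solves the linearized system.

As $h\to0$, we have $\vartheta^2\to\sqrt2-1<\frac12$ and $\alpha\to\infty$. We may therefore fix $h$ so that $\alpha>3$ and
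$$\sum_{i\ne l}k_{li}^2\cosh((i-l)h)^{-\beta}\le2e^{4h}\vartheta^2\cosh^5h<1. \tag{15}$$

Let $\mathcal K$ be the set of triples of Lipschitz functions $f_i$ on $[0,\delta\sqrt{s_i}]$ with $f_i(0)=0$ and $|f_i'(\sigma)|\le(\sigma/\sqrt{s_i})^\beta$ almost everywhere. It is convex and compact in the uniform norm. For $g=g^0+f$ we have, uniformly on $\mathcal K$,
$$\sigma_{li}(a)=k_{li}a+O(a^{\alpha-1}),\qquad\sigma_{li}'(a)=k_{li}+O(a^{\alpha-2}).$$
For small $\delta$ and $i\ne l$, the map $\sigma_{li}$ is bi-Lipschitz and sends $[0,\delta\sqrt{s_l}]$ into $[0,\delta\sqrt{s_i}]$. Equation (14) reads $f=\Phi f$, where
$$(\Phi f)_l(a)=-\sum_{i\ne l}k_{li}\big[g_i^0(\sigma_{li}(a))-g_i^0(k_{li}a)+f_i(\sigma_{li}(a))\big].$$
The derivative of the difference of the first two terms in the bracket is $O(a^{2\alpha-4})=O(a^{\beta+1})$. By (15), the last terms together contribute at most a fixed fraction, less than one, of $(a/\sqrt{s_l})^\beta$ to the derivative when $\delta$ is small.

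Thus $\Phi$ maps $\mathcal K$ into itself for small $\delta$. It is continuous in the uniform norm, so Schauder's theorem gives a fixed point. Extend each $g_i$ as a constant beyond its interval. Since $g_i'=O(\delta^{\alpha-2})$, this defines a twin.

Finally, $\nu_l\ne0$ and $f_l=o(\sigma^{\alpha-1})$, so $g_l$ is nonzero at arbitrarily small arguments. The corresponding lines of scenario $l$ are observed, and the ranking on them is unchanged because $g_i=o(\sigma)$. Each scenario is therefore ambiguous. ■

By Theorem 4.1 (ii), this twin cannot be piecewise analytic. We have not determined whether some larger bound, depending only on $N$, holds for arbitrary convex costs without general position.
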